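# A Short Proof That Coding Beats Replication for Parallel Iterative Linear Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When iterative linear solvers run in parallel under a deadline, the slowest workers contribute most of the error. Yang, Grover and Kar proved that a Fourier code with weighted least squares decoding uses spare workers better than replication does, provided that the workers' errors are sufficiently variable. Their proof rests on concentration estimates for a random Toeplitz matrix. We replace it by a single second-moment computation for one explicit comparison decoder. The result is a harmonic-mean bound on the mean-squared error that holds for every number of problems $k$ and workers $n>k$. It implies their theorem, weakens the condition $n-k=o(\sqrt n)$ to $n-k=o(n)$, and applies to every code with orthonormal rows and columns of equal norm. A second comparison decoder gives their error exponents for long deadlines.

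**Index Terms.** Coded computing, stragglers, iterative linear solvers, weighted least squares, replication.

## I. Introduction

A parallel computation that must stop at a deadline is limited by its slow workers, or stragglers. Spare workers can repeat some of the tasks, or they can work on linear combinations of the tasks, as in the coded computation of Lee et al. [3]. For iterative linear solvers, Yang, Grover and Kar [1], [2] proposed decoding from the outputs of all workers, each weighted by its accuracy. Their main comparison [1, Theorem IV.4] shows that this scheme beats replication at a fixed deadline when the workers' errors have a large variance. A companion result [1, Theorem IV.5] compares error exponents as the deadline grows.

The difficulty in the fixed-deadline theorem is that the error bound contains the inverse of a random matrix. In [1], this bound is derived by Kronecker product calculus and rewritten as a Schur complement of a Toeplitz matrix. One block is controlled by Parseval's identity, the variance of the sample variance and Chebyshev's inequality. Another is controlled by Gershgorin's theorem and Markov's inequality, which is where $n-k=o(\sqrt n)$ is needed. We know of no other proof in the literature.

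Our argument never estimates this inverse. To see the idea, take two problems and three workers whose exact answers sum to zero. The first worker's answer can be estimated by its own output, with mean-squared error $s_1$. It can also be estimated by minus the sum of the other two outputs. Suppose for the moment that the workers' errors are uncorrelated, with average mean-squared error $\mu$. Then the second estimate has average error $2\mu$, and the best mixture of the two has error $(1/s_1+1/(2\mu))^{-1}$. The mixing weight depends only on $s_1$, so averaging over the other workers is immediate. We show that the same computation works for all $n$ and $k$, and that it bounds the error of the actual decoder even though the workers' errors are correlated.

Several ingredients have precedents. The optimality of weighted least squares is due to Aitken [4]; we include its one-line proof. Bounding an optimal decoder by an explicit one is a known technique in approximate gradient coding [5], [6] (see [7] for a recent discussion). Combining a symbol's own observation with the evidence from parity checks goes back to Gallager [8]. Our parity-check estimate is analogous to the matched filter of multiuser detection [9]. What we add is a choice of comparison decoder whose expected cost can be computed exactly and is small enough to recover the constant in [1].

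The contributions are the following:

- a finite-length bound on the coded error (Theorem III.1), proved from the definition of the algorithm;
- the theorem that coding beats replication, under weaker hypotheses (Theorem IV.2);
- a short derivation of the error exponents from the same lemma (Theorem IV.3).

## II. System Model and Problem Formulation

The model is that of [1]. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathbf A^{\mathsf H}$ for the conjugate transpose.

### A. Iterative Solvers and Stragglers

There are $k$ linear problems with inputs $\mathbf r_1,\dots,\mathbf r_k$. The solution $\mathbf x_j^*\in\mathbb R^N$ of the $j$-th problem is a fixed point of the iteration
$$
\mathbf x_j^{(l+1)}=\mathbf B\mathbf x_j^{(l)}+\mathbf K\mathbf r_j. \tag{1}
$$
An initial error $\mathbf e_j=\mathbf x_j^{(0)}-\mathbf x_j^*$ therefore becomes $\mathbf B^l\mathbf e_j$ after $l$ steps. There are $n>k$ workers, and worker $i$ completes $l_i$ steps before the deadline $T_{\rm dl}$. Let $\mathbf l=(l_1,\dots,l_n)$.

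*Assumption 1.* The solutions are i.i.d. with covariance $\mathbf C_E$ and independent of $\mathbf l$. Each $\mathbf x_j^{(0)}$ equals their common mean.

The $\mathbf e_j$ are thus i.i.d. with mean zero. Define
$$
c(l)=\mathbb E\|\mathbf B^l\mathbf e_1\|^2,\qquad s_i=c(l_i),\qquad \boldsymbol\Lambda=\operatorname{diag}(s_1,\dots,s_n).
$$
The quantity $c(l)$ is written $\operatorname{trace}(\mathbf C(l))$ in [1]. We take $s_i>0$, as the definition of the decoder requires.

*Assumption 2.* The $l_i$ are i.i.d., with a law that does not depend on $n$.

Under this assumption, $s$ denotes a random variable distributed as $s_1$, and $\mu=\mathbb E[s]<\infty$. No higher moment needs to be finite.

### B. Preliminaries on Codes

A code is a real or complex $k\times n$ generator matrix $\mathbf G$ of rank $k$. Its rate and redundancy are
$$
p=\frac kn,\qquad q=\frac{n-k}{n}=1-p.
$$

*Definition 1.* A code is *balanced* if $\mathbf G\mathbf G^{\mathsf H}=\mathbf I_k$ and every column of $\mathbf G$ has squared norm $p$.

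Any $k$ rows of the unitary $n\times n$ Fourier matrix form a balanced code. This is the only property of Fourier codes that the fixed-deadline results use.

## III. The Error of Coded Distributed Computing

### A. The Coded Algorithm

**Algorithm 1** (Yang, Grover and Kar [1]).

1. *Encoding.* Worker $i$ receives the input $\sum_jG_{ji}\mathbf r_j$ and the starting point $\sum_jG_{ji}\mathbf x_j^{(0)}$.
2. *Computing.* It runs $l_i$ steps of (1) on these data and returns $\mathbf y_i$. Let $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]$.
3. *Decoding.* The estimate of $\mathbf X^*=[\mathbf x_1^*,\dots,\mathbf x_k^*]$ is $\mathbf Y\mathbf D$, where
$$
\mathbf D=\boldsymbol\Lambda^{-1}\mathbf G^{\mathsf H}(\mathbf G\boldsymbol\Lambda^{-1}\mathbf G^{\mathsf H})^{-1}.
$$

By linearity, $\mathbf Y=\mathbf X^*\mathbf G+\mathbf Z$, where the $i$-th column of $\mathbf Z$ is $\mathbf B^{l_i}\sum_jG_{ji}\mathbf e_j$. Since $\mathbf G\mathbf D=\mathbf I_k$, the decoding error is $\mathbf E_{\rm coded}=\mathbf Z\mathbf D$.

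### B. Bounds on the Mean-squared Error

We first show that every right inverse of $\mathbf G$ gives a bound on the error of Algorithm 1.

**Lemma III.1** (Comparison decoders). *Suppose Assumption 1 holds, and let $\sigma$ be the largest eigenvalue of $\mathbf G^{\mathsf H}\mathbf G$. For every $n\times k$ matrix $\mathbf M$ with $\mathbf G\mathbf M=\mathbf I_k$, possibly depending on $\mathbf l$,*
$$
\mathbb E\big[\|\mathbf E_{\rm coded}\|^2\,\big|\,\mathbf l\big]\le\sigma\,\|\boldsymbol\Lambda^{1/2}\mathbf M\|^2. \tag{2}
$$

*Proof.* Fix $\mathbf l$. For any $\mathbf a\in\mathbb C^n$ we have $\mathbf Z\mathbf a=\sum_j\big(\sum_iG_{ji}a_i\mathbf B^{l_i}\big)\mathbf e_j$. Hence
$$
\mathbb E\|\mathbf Z\mathbf a\|^2
\overset{(a)}{=}\mathbb E\sum_{j=1}^k\Big\|\sum_{i=1}^nG_{ji}\,a_i\mathbf B^{l_i}\mathbf e_1\Big\|^2
\overset{(b)}{\le}\sigma\,\mathbb E\sum_{i=1}^n\|a_i\mathbf B^{l_i}\mathbf e_1\|^2
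=\sigma\|\boldsymbol\Lambda^{1/2}\mathbf a\|^2.
$$
In (a), the cross terms vanish because the $\mathbf e_j$ are independent with mean zero, and each $\mathbf e_j$ is then replaced by $\mathbf e_1$, which has the same law. Step (b) applies $\|\mathbf G\mathbf w\|^2\le\sigma\|\mathbf w\|^2$ in each of the $N$ coordinates. Summing over the columns $\mathbf a$ of $\mathbf D$ proves (2) for $\mathbf M=\mathbf D$.

For any other $\mathbf M$,
$$
\mathbf D^{\mathsf H}\boldsymbol\Lambda(\mathbf M-\mathbf D)=(\mathbf G\boldsymbol\Lambda^{-1}\mathbf G^{\mathsf H})^{-1}\mathbf G(\mathbf M-\mathbf D)=\mathbf 0,
$$
so $\|\boldsymbol\Lambda^{1/2}\mathbf D\|\le\|\boldsymbol\Lambda^{1/2}\mathbf M\|$ by Pythagoras' theorem. ∎

The case $\mathbf M=\mathbf D$ is [1, Theorem III.1], whose proof uses the same eigenvalue bound as step (b). The second half is Aitken's argument [4].

We now choose the comparison decoder. It corrects each output once using the parity checks, by an amount that depends only on that worker's own accuracy.

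**Theorem III.1** (Harmonic-mean bound). *Under Assumptions 1 and 2, every balanced code satisfies*
$$
\mathbb E\|\mathbf E_{\rm coded}\|^2\le k\,\mathbb E\left[\frac{\mu s}{qs+p\mu}\right]. \tag{3}
$$

*Proof.* The matrix $\mathbf Q=\mathbf I_n-\mathbf G^{\mathsf H}\mathbf G$ is an orthogonal projection with $\mathbf G\mathbf Q=\mathbf 0$ and $Q_{ii}=q$. The diagonal of the identity $\mathbf Q^{\mathsf H}\mathbf Q=\mathbf Q$ gives
$$
\sum_{j\ne i}|Q_{ji}|^2=q-q^2=pq. \tag{4}
$$
Set
$$
t_i=\frac{s_i}{qs_i+p\mu},\qquad \mathbf W=\mathbf I_n-\mathbf Q\operatorname{diag}(t_1,\dots,t_n),\qquad \mathbf M=\mathbf W\mathbf G^{\mathsf H}.
$$
Then $\mathbf G\mathbf W=\mathbf G$, so $\mathbf G\mathbf M=\mathbf I_k$. Since $\mathbf G$ has orthonormal rows, $\sigma=1$ and $\|\boldsymbol\Lambda^{1/2}\mathbf M\|\le\|\boldsymbol\Lambda^{1/2}\mathbf W\|$. Therefore
$$
\begin{aligned}
\mathbb E\|\mathbf E_{\rm coded}\|^2
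&\overset{(a)}{\le}\sum_{i=1}^n\mathbb E\Big[s_i(1-qt_i)^2+t_i^2\sum_{j\ne i}s_j|Q_{ji}|^2\Big]\\
&\overset{(b)}{=}n\,\mathbb E\big[s_1(1-qt_1)^2+pq\mu\,t_1^2\big]\\
&\overset{(c)}{=}n\,\mathbb E\left[\frac{p^2\mu^2s+pq\mu s^2}{(qs+p\mu)^2}\right]
=k\,\mathbb E\left[\frac{\mu s}{qs+p\mu}\right].
\end{aligned}
$$
Here (a) is Lemma III.1, with $\|\boldsymbol\Lambda^{1/2}\mathbf W\|^2$ expanded column by column. Step (b) uses (4) and the independence of $t_i$ and $s_j$ for $j\ne i$. Step (c) substitutes the value of $t_1$. ∎

The weight $t_1$ is the minimizer of the quadratic in line (b). The matrix $\mathbf M$ appears only in the analysis, and (3) is a bound for Algorithm 1 itself.

## IV. Comparison with Uncoded Computation and Replication

### A. Coded and uncoded computation at a fixed deadline

The uncoded scheme gives problem $i$ to worker $i$ for $i\le k$. Its conditional error is $\sum_{i\le k}s_i$, so $\mathbb E\|\mathbf E_{\rm uncoded}\|^2=k\mu$. The gain of coding per spare worker is
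$$
\Delta_{\rm coded}=\frac{\mathbb E\|\mathbf E_{\rm uncoded}\|^2-\mathbb E\|\mathbf E_{\rm coded}\|^2}{n-k}.
$$

**Theorem IV.1** (Gain at finite length). *Under Assumptions 1 and 2, every balanced code satisfies*
$$
\Delta_{\rm coded}\ge\varphi(q):=\mathbb E\left[\frac{p^2(s-\mu)^2}{qs+p\mu}\right]. \tag{5}
$$

*Proof.* Since $p+q=1$, we have $(ps+q\mu)(qs+p\mu)=\mu s+pq(s-\mu)^2$. Thus
$$
\frac{\mu s}{qs+p\mu}=ps+q\mu-\frac{pq(s-\mu)^2}{qs+p\mu}.
$$
Insert this in (3), and use $\mathbb E[ps+q\mu]=\mu$ and $kpq=(n-k)p^2$. ∎

### B. Coding and replication at a fixed deadline

Let $n-k<k$. The replication scheme selects $n-k$ problems in advance, independently of the speeds and the solutions, and gives each to a second worker. Two rules for merging the two outputs are considered in [1]:

1. keep the output with more iterations;
2. average the outputs with weights proportional to $s_i^{-1/2}$.

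Define $\Delta_{\rm rep}$ in the same way as $\Delta_{\rm coded}$, using the replication error $\mathbf E_{\rm rep}$. The next theorem holds for any merging rule.

**Theorem IV.2** (Coding beats replication). *Suppose Assumptions 1 and 2 hold. For any sequence of balanced codes with $n-k=o(n)$,*
$$
\liminf_{n\to\infty}\Delta_{\rm coded}\ge\frac{\operatorname{var}(s)}{\mu}. \tag{6}
$$
*If in addition $\operatorname{var}(s)>\rho\mu^2$ for some $\rho>1$ (the $\rho$-variance heavy-tail property of [1]), then*
$$
\limsup_{n\to\infty}\Delta_{\rm rep}<\frac1\rho\,\liminf_{n\to\infty}\Delta_{\rm coded}. \tag{7}
$$

*Proof.* The integrand in (5) is nonnegative and tends to $(s-\mu)^2/\mu$ as $q\to0$. Fatou's lemma gives $\liminf_{q\to0}\varphi(q)\ge\operatorname{var}(s)/\mu$, which proves (6).

For replication we use the same count as [1]. Each of the $k-(n-k)$ unreplicated problems contributes $\mu$ to the expected error, so $\Delta_{\rm rep}\le\mu$. The heavy-tail property says that $\mu<\operatorname{var}(s)/(\rho\mu)$, and (7) follows from (6). ∎

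Taking Fourier codes with $n-k=o(\sqrt n)$ gives [1, Theorem IV.4], with the same constant. That theorem is written with "lim". Its proof bounds the lower and upper limits, as ours does, and does not address their existence.

Since $\varphi$ depends only on $q$ and the law of $s$, the comparison also holds at finite length. Under the heavy-tail property there is a $q_0>0$ such that $\Delta_{\rm coded}>\rho\mu\ge\rho\Delta_{\rm rep}$ for every balanced code with $q\le q_0$.

For a numerical example, take $(n,k)=(120,100)$, as in the experiments of [1]. Let $s=1$ with probability $0.1$ and $s=0.01$ otherwise. By (3), the coded error is less than $0.49$ times the uncoded error, whereas the replication error is at least $0.8$ times the uncoded error.

### C. Error exponents as $T_{\rm dl}\to\infty$

We now fix $n$ and $k$ and let the deadline grow.

*Assumption 3.* Worker $i$ has a fixed time per iteration $v_i>0$, and $l_i=\lceil T_{\rm dl}/v_i\rceil$.

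We condition on the $v_i$. As in the proof of [1, Theorem IV.5], we take $\mathbf C_E$ positive definite, and we average the replication error over a uniformly random set of replicated problems. Let $\gamma\in(0,1)$ be the spectral radius of $\mathbf B$, and put $\kappa=2\log(1/\gamma)$. The statement in [1] uses the PageRank value $\gamma=1-d$, where $d$ is the teleport probability.

Let $\mathcal S$ be a set of $k$ fastest workers, and let $\mathbf G_{\mathcal S}$ consist of the corresponding columns of $\mathbf G$. Write
$$
v_{(k)}=\max_{i\in\mathcal S}v_i,\qquad \bar v=\max_{i\le k}v_i\ \ge\ v_{(k)}.
$$

**Theorem IV.3** (Error exponents). *Suppose Assumptions 1 and 3 hold, $n-k<k$, and $\mathbf G_{\mathcal S}$ is invertible. Then*
$$
\liminf_{T_{\rm dl}\to\infty}-\frac{\log\mathbb E[\|\mathbf E_{\rm coded}\|^2\mid\mathbf l]}{T_{\rm dl}}\ge\frac{\kappa}{v_{(k)}},
$$
*and, for either merging rule,*
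$$
\lim_{T_{\rm dl}\to\infty}-\frac{\log\mathbb E[\|\mathbf E_{\rm uncoded}\|^2\mid\mathbf l]}{T_{\rm dl}}
=\lim_{T_{\rm dl}\to\infty}-\frac{\log\mathbb E[\|\mathbf E_{\rm rep}\|^2\mid\mathbf l]}{T_{\rm dl}}=\frac{\kappa}{\bar v}.
$$
*In particular, the ratio of the replication error to the coded error tends to infinity whenever $v_{(k)}<\bar v$.*

*Proof overview.* In Lemma III.1, take $\mathbf M$ to be the erasure decoder that uses only the workers in $\mathcal S$. The proof in [1] singles out the same workers. The appendix gives the full argument. ∎

For distinct speeds, $v_{(k)}<\bar v$ unless the first $k$ workers are exactly the $k$ fastest. This is also the case in which the exponent bounds of [1] give a strict gap.

The invertibility of $\mathbf G_{\mathcal S}$ is used in [1] as well, where it is inferred from orthonormality of the rows. It has to be assumed: $\mathbf G=[\mathbf I_k\ \ \mathbf 0]$ has orthonormal rows but reproduces the uncoded scheme. It holds for every $\mathcal S$ when $\mathbf G$ consists of the first $k$ Fourier rows, because $\mathbf G_{\mathcal S}$ is then a multiple of a Vandermonde matrix with distinct nodes.

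## V. Conclusions

The advantage of coding over replication at a fixed deadline follows from one round of parity-check correction. The weight used for each worker depends only on that worker, so the expected cost of the correction is an exact scalar expression. This removes the Schur complement, the Toeplitz structure and all concentration estimates from the proof. It also extends the comparison to finite lengths and to a small constant fraction of spare workers.

## VI. Appendix: Proof of Theorem IV.3

Write $T=T_{\rm dl}$. We have
$$
\lambda_{\min}(\mathbf C_E)\|\mathbf B^l\|^2\le c(l)\le\lambda_{\max}(\mathbf C_E)\|\mathbf B^l\|^2.
$$
The spectral radius formula $\|\mathbf B^l\|^{1/l}\to\gamma$ then gives $c(l)=e^{-\kappa l+o(l)}$, so
$$
s_i=\exp\big(-\kappa T/v_i+o(T)\big). \tag{8}
$$

**1) Uncoded computation.** By (8), the error is $\sum_{i\le k}s_i=\exp(-\kappa T/\bar v+o(T))$.

**2) Replication.** Each problem is left unreplicated with probability $(2k-n)/k>0$. The error is therefore at least $\frac{2k-n}{k}\sum_{i\le k}s_i$.

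For the upper bound, suppose that problem $i$ is also run by worker $j$. Under the first merging rule its error is
$$
c(\max\{l_i,l_j\})\le\exp\big(-\kappa T/v_i+o(T)\big).
$$
Under the second, the triangle inequality in $L^2$ bounds its root-mean-squared error by
$$
\frac{s_i^{-1/2}\sqrt{s_i}+s_j^{-1/2}\sqrt{s_j}}{s_i^{-1/2}+s_j^{-1/2}}\le2\sqrt{s_i}.
$$
Summing over $i\le k$ gives the upper bound $\exp(-\kappa T/\bar v+o(T))$ for both rules. This matches the lower bound.

**3) Coded computation.** Let $\mathbf M$ equal $\mathbf G_{\mathcal S}^{-1}$ on the rows indexed by $\mathcal S$ and zero on the other rows. Then $\mathbf G\mathbf M=\mathbf I_k$, and Lemma III.1 and (8) give
$$
\mathbb E\big[\|\mathbf E_{\rm coded}\|^2\,\big|\,\mathbf l\big]\le\sigma\|\mathbf G_{\mathcal S}^{-1}\|^2\max_{i\in\mathcal S}s_i=\exp\big(-\kappa T/v_{(k)}+o(T)\big).\qquad∎
$$

## References

[1] Y. Yang, P. Grover and S. Kar, "Coding method for parallel iterative linear solver," arXiv:1706.00163, 2017.

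[2] Y. Yang, P. Grover and S. Kar, "Coded distributed computing for inverse problems," in *Advances in Neural Information Processing Systems 30*, pp. 709–719, 2017.

[3] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, no. 3, pp. 1514–1529, 2018.

[4] A. C. Aitken, "On least squares and linear combination of observations," *Proc. Roy. Soc. Edinburgh*, vol. 55, pp. 42–48, 1935.

[5] N. Raviv, I. Tamo, R. Tandon and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," arXiv:1707.03858, 2017.

[6] Z. Charles, D. Papailiopoulos and J. Ellenberg, "Approximate gradient coding via sparse random graphs," arXiv:1711.06771, 2017.

[7] S. Munim and A. Ramamoorthy, "Communication-efficient approximate gradient coding," arXiv:2603.22514, 2026.

[8] R. G. Gallager, "Low-density parity-check codes," *IRE Trans. Inf. Theory*, vol. 8, no. 1, pp. 21–28, 1962.

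[9] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, no. 2, pp. 641–657, 1999.
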